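# Sharp regularity thresholds for ergodicity of random dynamical systems via controllability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion of Mertz, Nersesyan, and Rissel derives exponential mixing from controllability conditions when the system is infinitely differentiable in the noise at one initial state. We show that, in dimension at least four, no finite order of differentiability can replace this hypothesis. There are exactly controllable systems on the torus, with Gaussian noise and modulus of continuity $r(\log 1/r)^\varepsilon$, that meet all the other conditions and have two stationary measures. The dimension is optimal. In these dimensions we also determine exactly which global concave moduli restore uniqueness, and which restore exponential mixing.

## 1. Introduction

This article determines how regular a random dynamical system (RDS) must be for controllability to imply ergodicity. The question is raised by the work of Mertz, Nersesyan, and Rissel [10] on constrained dynamics. Their criterion allows the system to be merely continuous in the state, but requires infinite differentiability in the noise at one point. That requirement enters once, through Sard's theorem, and one might expect the topological robustness of solid controllability to make it superfluous. We construct examples showing that it is essential, and we prove matching positive results.

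### 1.1. Review on controllability criteria

Solid controllability is due to Agrachev and Sarychev [1]. Shirikyan [13] combined it with approximate controllability to obtain exponential mixing on compact manifolds, for systems that are smooth in the noise. In [10], the smoothness is localized and the result is applied to elasto-plasticity; singular particle systems are treated in [11]. Criteria with less smoothness are available if one assumes a non-degenerate linearization. See Gissler, Durmus, and Auger [4], who impose a rank condition on the Clarke derivative of a locally Lipschitz model, and Gao and Kuksin [3] for dependent noise. No rank condition is assumed here.

### 1.2. Review on counterexamples

Non-uniqueness caused by a poor modulus of continuity is known for $g$-measures and for random iterations with place-dependent probabilities [2, 14]. Those chains have finitely many possible moves at each step, whereas a solidly controllable system can reach a whole ball.

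Kaufman [9] found a $C^1$ surjection between cubes whose derivative is nowhere onto. Topologically non-trivial maps of deficient rank were constructed by Wenger and Young [15] in the Lipschitz class, and by Goldstein, Hajłasz, and Pankka [5] in the class $C^1$. For maps $\mathbb S^{d+1}\to\mathbb S^d$, this phenomenon begins at $d=4$; see [5, 6]. Our noise map is an adaptation of the self-similar construction in [5, 15]. Such a map does not by itself prevent mixing, because successive singular kicks can add up to a regular law. The main task is to design dynamics in which this never happens.

### 1.3. Overview of the manuscript

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Set
$$\lambda(r)=\max\Big\{1,\frac{\omega(r)}r\Big\},\qquad \operatorname{ind}\omega=\liminf_{r\to0}\frac{\log\lambda(r)}{\log\log(1/r)}.$$
The RDS $x_k=S(x_{k-1};\eta_k)$ *has modulus* $\omega$ if, for some $C$ and all arguments,
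$$\operatorname{dist}(S(x;\zeta),S(x';\zeta'))\le C\omega\big(\operatorname{dist}(x,x')+\|\zeta-\zeta'\|\big).$$

**Theorem.** *Fix integers $d\ge4$, $s\ge1$, and a modulus $\omega$. Consider the RDS on $d$-dimensional manifolds that have modulus $\omega$ and satisfy the four conditions of [10], with $C^s$ in place of $C^\infty$.*

1. *All of them have a unique stationary measure if and only if $\operatorname{ind}\omega=0$.*
2. *All of them are exponentially mixing in total variation if and only if $\omega(r)=O(r)$.*

Thus uniqueness holds for the modulus $r(\log\log1/r)^{100}$, but can fail for $r(\log1/r)^\varepsilon$ with any $\varepsilon>0$.

In the examples, the kicks cover a cube in a topologically stable way, yet almost surely one coordinate of each kick is a $b$-adic rational. That coordinate of the state retains an arithmetic label. The deterministic dynamics then removes the randomness from the other coordinates and copies the label back to them. Spreading this repair over many steps makes the modulus nearly Lipschitz. For the converse, a degree argument couples two trajectories at scale $r$ with probability $\lambda(r)^{-C}$. If $\operatorname{ind}\omega=0$, they meet much faster than they separate.

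### Organization

Section 2 states the results and proves the positive theorem. Section 3 constructs the examples from building blocks established in Appendices A and B. Appendix C treats dimensions at most three.

### Notations

We write $|Y|$ for the Lebesgue measure of a set $Y$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the symbol $|x|$ is the distance to $0$ in the maximum norm. Positive constants $C,c$ may change from line to line.

## 2. Ergodicity via controllability under low regularity

### 2.1. Abstract framework

Let $M$ be a complete connected Riemannian manifold of dimension $d\geq1$, possibly with boundary, and $E$ a separable Banach space. Let $S\colon M\times E\to M$ be continuous, and let $\eta_k$ be i.i.d. with law $\ell$. We denote by $S_k\colon M\times E^k\to M$ the iterates, by $P_k(x,\cdot)$ the transition function, and by $\mathfrak P_k$ the Markov semigroup. For $s=\infty$, the following are the conditions of [10].

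**Condition 1** (Lyapunov structure). There is a continuous $V\colon M\to[1,\infty)$ with compact sublevel sets and $\mathfrak P_1V\le q_0V+C$, where $0<q_0<1$.

**Condition 2** (Approximate controllability). There is an interior point $p$ with the following property. Given a ball in $M$ and a neighborhood of $p$, there is $k$ such that each point of the ball can be steered into that neighborhood in exactly $k$ steps.

**Condition 3$_s$** (Solid controllability). There are open balls $\widetilde B\subset E$ and $\widehat B\subset M\setminus\partial M$, a compact set $\mathcal K\subset\widetilde B$, and $\epsilon>0$ such that:

- (i) for $x$ near $p$, the map $S(x;\cdot)$ sends $\widetilde B$ into a fixed ball of $M\setminus\partial M$ and has a Fréchet derivative continuous in $(x,\zeta)$; moreover, $S(p;\cdot)\in C^s(\widetilde B)$;
- (ii) the image of every continuous $\Phi\colon\mathcal K\to M$ that is uniformly $\epsilon$-close to $S(p;\cdot)$ contains $\widehat B$.

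**Condition 4** (Decomposability). There are nested finite-dimensional subspaces $E_l\subset E$, with continuous projections $\mathsf P_l$, such that:

- (a) $\bigcup_lE_l$ is dense;
- (b) $\ell=(\mathsf P_l)_*\ell\otimes(I-\mathsf P_l)_*\ell$;
- (c) $(\mathsf P_l)_*\ell$ has a positive continuous density;
- (d) $\mathsf P_l\to I$ uniformly on $\mathcal K$.

Condition 1 provides a stationary measure $\mu$ with $\int V\,d\mu<\infty$. It is *exponentially mixing* if $\|P_k(x,\cdot)-\mu\|_{\rm var}\le Ce^{-ck}V(x)$ for all $x$ and $k$. By [10, Theorem 2.8], Conditions 1, 2, 3$_\infty$, and 4 imply this property.

### 2.2. Main results

**Theorem 2.1.** *Let $d\ge4$ and $s\ge1$ be integers, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. There is an RDS on $\mathbb T^d$ with modulus $\omega$, driven by standard Gaussian vectors in some $\mathbb R^n$, with the following properties.*

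- *(a) Conditions 1, 2, 3$_s$, and 4 hold. Each $S(x;\cdot)$ is of class $C^s$, and there is $k_0$ such that $S_{k_0}(x;\cdot)$ is onto for every $x$.*
- *(b) There are $x,x'$ with $\|P_k(x,\cdot)-P_k(x',\cdot)\|_{\rm var}=1$ for all $k$.*
- *(c) If $\operatorname{ind}\omega>0$, there are two mutually singular stationary measures.*

**Theorem 2.2.** *Assume Conditions 1, 2, and 4(a)–(c). Suppose that $S(p;E)$ has non-empty interior and that the RDS has modulus $\omega$.*

- *(a) If $\operatorname{ind}\omega=0$, the stationary measure $\mu$ is unique, and $P_k(x,\cdot)\to\mu$ weakly for every $x$.*
- *(b) If $\omega(r)=O(r)$, then $\mu$ is exponentially mixing.*

Condition 3$_s$ gives $S(p;E)\supset\widehat B$, so these two results imply the theorem of the introduction. The restriction $d\ge4$ cannot be removed.

**Proposition 2.3.** *If $d\le3$, Conditions 1, 2, 3$_1$, and 4 imply exponential mixing.*

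### 2.3. Proof of Theorem 2.2

We absorb the constant $C$ into $\omega$. By concavity,
$$\omega(t)\le\lambda(r)\max\{t,r\}.\tag{2.1}$$
The support of $\ell$ is invariant under translations by each $E_l$, so it equals $E$. Hence $P_k(x,O)>0$ whenever the open set $O$ can be reached from $x$ in $k$ steps.

#### 2.3.1. Coupling at a given scale

**Lemma 2.4.** *There are $n$, $C\geq1$, and a non-empty open set $U\subset M$ with the following property. For $x,x'\in U$ and $0<r\le1$, the measures $P_n(x,\cdot)$ and $P_n(x',\cdot)$ have a coupling $(X,X')$ with*
$$\mathbb P\{\operatorname{dist}(X,X')\le C\lambda(r)^nr\}\ge C^{-1}\lambda(r)^{-nd}.$$

*Proof.* **Step 1. A maximal frame.** Let $I=[-1,1]$. A *$j$-frame* consists of an integer $k$, an affine map $\iota\colon\mathbb R^j\to E^k$, and a Lipschitz map $\pi\colon M\to\mathbb R^j$ such that
$$g(u)=\pi(S_k(p;\iota u))$$
has no zero on $\partial I^j$ and has non-zero degree on $I^j$ at $0$. A $1$-frame exists because $S(p;\cdot)$ is not constant. For any frame, $\pi(M)$ contains a ball, so $j\le d$.

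Fix a frame with maximal $j$. We may assume that $\pi$ is $1$-Lipschitz and, after a small perturbation, that the linear part of $\iota$ takes values in some $E_l^k$. Choose $a>0$ with $|g|\ge2a$ on $\partial I^j$.

There is $\zeta_0\in E$ such that $S(p;W)$ is somewhere dense for every open ball $W\ni\zeta_0$. Otherwise, separability would make $S(p;E)$ meagre, contrary to Baire's theorem.

Steer $S(p;\zeta_0)$ close to $p$ and then apply the controls $\iota u$. By continuity, we obtain $n$, a linear map $L\colon\mathbb R^j\to E_l^n$, and open balls $W\ni\zeta_0$ and $W'\subset E^n$ such that $G(x,w,u)=S_n(x;w+Lu)$ satisfies
$$|\pi G(S(p;\zeta),w,u)-g(u)|<a\quad\text{on }W\times W'\times I^j.\tag{2.2}$$
Let $U$ be the interior of the closure of $S(p;W)$.

**Step 2. Intersections.** We claim that for $\zeta_\pm\in W$, $w\in W'$, and $|y|\le a$, there are $u^\pm\in I^j$ with
$$G(S(p;\zeta_-),w,u^-)=G(S(p;\zeta_+),w,u^+)\in\pi^{-1}(y).\tag{2.3}$$
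Let $\zeta(t)$, $t\in I$, be the affine segment from $\zeta_-$ to $\zeta_+$, and put $H(t,u)=G(S(p;\zeta(t)),w,u)$. By (2.2), each $\pi H(t,\cdot)-y$ has no zero on $\partial I^j$ and has non-zero degree. Thus the compact sets $K_\pm=H(\pm1,I^j)\cap\pi^{-1}(y)$ are non-empty.

Suppose they are disjoint, and set $\psi=\operatorname{dist}(\cdot,K_-)-\operatorname{dist}(\cdot,K_+)$. At each point of $\partial I^{j+1}$ where $\pi H=y$, we have $t=\pm1$, and $\psi H$ has the sign of $t$. Therefore $(\psi H,\pi H-y)$ is homotopic, without boundary zeros, to $(t,\pi H(t,u)-y)$, and then to $(t,\pi H(0,u)-y)$. The last map has non-zero degree. This yields a $(j+1)$-frame, a contradiction.

**Step 3. The coupling.** Let $\mathfrak m=(\mathrm{Leb}_{E_l}\otimes(I-\mathsf P_l)_*\ell)^{\otimes n}$. This measure is invariant under translations by $E_l^n$, is dominated by a multiple of $\ell^{\otimes n}$ on bounded sets, and has $\mathfrak m(W')>0$. Consequently,
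$$P_n(x,\cdot)\ge c\,G(x,\cdot,\cdot)_*\big(\mathfrak m|_{W'}\otimes\mathrm{Leb}|_{[-2,2]^j}\big),\qquad x\in M.\tag{2.4}$$

By (2.1), there is $\Lambda=C\lambda(r)^n$ such that $G$ moves by at most $\Lambda r$ when each argument moves by at most $2r$. Let $Y$ be a maximal $2\Lambda r$-separated subset of $\{|y|\le a\}$. Then $\#Y\ge c(\Lambda r)^{-j}$.

Choose $\zeta_\pm\in W$ with $S(p;\zeta_-)$ and $S(p;\zeta_+)$ within $r$ of $x$ and $x'$, respectively. Partition $W'$ into countably many Borel sets $W_i'$ of diameter at most $r$. Apply (2.3) at one point of $W_i'$ and each $y\in Y$ to get $u^\pm_{i,y}$. For fixed $i$ and fixed sign, the balls $B(u^\pm_{i,y},r)$ are disjoint.

Now sum, over $i$ and $y$, the images of $c\,\mathfrak m|_{W_i'}\otimes\mathrm{Leb}|_{B(0,r)}$ under
$$(w,v)\mapsto\big(G(x,w,u^-_{i,y}+v),\,G(x',w,u^+_{i,y}+v)\big).$$
The resulting measure has mass at least $c\Lambda^{-j}$ and is carried by $\{\operatorname{dist}\le2\Lambda r\}$. By (2.4), its marginals are dominated by $P_n(x,\cdot)$ and $P_n(x',\cdot)$. Adding the normalized product of the two remainders gives the coupling. ∎

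#### 2.3.2. Completion of the proof

We adapt the weighted contraction argument of Hairer and Mattingly [7]. Choose $B\ge1$ with $\mathfrak P_kV\le q_0V+B$ for all $k\ge1$, and put $B'=4B/(1-q_0)$. The set $U$ meets $S(p;E)$. Condition 2 and lower semicontinuity therefore give $n_1$ with $P_{n_1}(\cdot,U)\ge c$ on $\{V\le B'\}$.

Fix $r\in(0,1]$, and write
$$\varrho=C\lambda(r)^nr,\qquad \theta=c\lambda(r)^{-nd},\qquad \beta=\frac\theta{2B},\qquad \sigma=V(x)+V(x'),$$
where $C$ comes from Lemma 2.4 and $c\le1$ is small. Suppose a bounded continuous function $f$ satisfies
$$|f(x)-f(x')|\le\varepsilon+a(1+\beta\sigma)\mathbb I_{\{\operatorname{dist}(x,x')>\varrho\}}.\tag{2.5}$$
Use the coupling of Lemma 2.4 on $U\times U$, and any coupling elsewhere, to bound $|\mathfrak P_nf(z)-\mathfrak P_nf(z')|$. Integrating that bound against $P_{n_1}(x,dz)P_{n_1}(x',dz')$ gives
$$|\mathfrak P_{n+n_1}f(x)-\mathfrak P_{n+n_1}f(x')|\le\varepsilon+a\big(1-\theta\,\mathbb I_{\{\sigma\le B'\}}+\beta(q_0\sigma+2B)\big).$$
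The bracket is at most $1+\beta\sigma(1+q_0)/2$. Since $\sigma\ge1+\beta\sigma$, it is at most $(1-\beta(1-q_0)/2)(1+\beta\sigma)$.

Let $f\colon M\to[0,1]$ be Lipschitz, fix $k$, and set $\varepsilon=\operatorname{Lip}(f)\lambda(r)^k\varrho$. Driving two trajectories by the same noise and using (2.1), we see that $|\mathfrak P_if(x)-\mathfrak P_if(x')|\le\varepsilon$ whenever $i\le k$ and $\operatorname{dist}(x,x')\le\varrho$. We can therefore iterate (2.5), starting from $a=1$, and obtain
$$|\mathfrak P_kf(x)-\mathfrak P_kf(x')|\le Ce^{-ck\lambda(r)^{-nd}}\big(V(x)+V(x')\big)+C\operatorname{Lip}(f)\lambda(r)^{k+n}r.\tag{2.6}$$

If $\lambda$ is bounded, let $r\to0$ and integrate against $\mu(dx')$. Lipschitz functions with values in $[0,1]$ determine the total variation distance, so (b) follows.

If $\operatorname{ind}\omega=0$, take $r_i\to0$ with $\lambda(r_i)=(\log1/r_i)^{o(1)}$, and put $k_i=\lfloor(\log1/r_i)^{1/2}\rfloor$. Both coefficients on the right of (2.6) tend to zero along $(r_i,k_i)$. For $k\ge k_i$, integrate this instance of (2.6) against $P_{k-k_i}(x_0,dx)\mu(dx')$. The integrals of $V$ are bounded uniformly in $k$, so $P_k(x_0,\cdot)\to\mu$ weakly for every $x_0$. This also gives uniqueness. ∎

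## 3. Controllable systems with two stationary measures

This section proves Theorem 2.1.

### 3.1. Building blocks

Fix a prime $q>d$, let $b=q+1$, and define
$$\mathbb D_L=b^{-L}\mathbb Z,\qquad \mathbb A_L=q^{-1}\mathbb D_L,\qquad \mathbb D=\bigcup_{L\ge0}\mathbb D_L,\qquad \mathbb A=q^{-1}\mathbb D.$$
The *residue* of $u\in\mathbb A$ is its class in $\mathbb A/\mathbb D\cong\mathbb Z/q\mathbb Z$. Its *level* $\operatorname{lev}u$ is the least $L\ge0$ with $u\in\mathbb A_L$. Both make sense modulo $1$. The level of a vector is the largest level of its coordinates.

**Lemma 3.1.** *Let $D=[0,1]^n$ and $Q=[-\frac12,\frac12]^d$. For some $n$ and $\gamma\in(0,1]$, there is $F\in C^s(D;Q)$ such that:*

- *(i) $F$ maps a neighborhood of $\partial D$ into $\partial Q$, the map $F\colon\partial D\to\partial Q$ is not null-homotopic, and $F=0$ near an interior point $v$;*
- *(ii) for almost every $u$, some coordinate $F_j(u)$ lies in $\mathbb D$;*
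- *(iii) $|\{F_j\in\mathbb D\setminus\mathbb D_L\}|\le Cb^{-L}$ and $|\{F_j\in Y\setminus\mathbb D\}|\le C|Y|^\gamma$ for all $j$, $L$, and Borel sets $Y$.*

Next, take integers $m\ge2$ and $L_0\ge1$, and an infinite set $\mathcal N\subset\mathbb N$. Put
$$L_{i+1}=L_i+3+\lceil(2m+1)\log_b(i+1)\rceil,\qquad r_i=b^{-L_i},$$
$$\Lambda_i=b^{\#\{i'\in\mathcal N:\,i'<i\}},\qquad \nu(L)=\#\{i\in\mathcal N:L_i<L\}.$$
We require $\Lambda_i\le i+1$. An *$i$-cell* is a closed interval between consecutive points of $\mathbb D_{L_i}$.

**Lemma 3.2.** *There are continuous maps $\varphi,\chi\colon\mathbb R\to\mathbb R$ that commute with translation by $r_0$, fix $\mathbb D_{L_0}$ pointwise, move points by at most $2r_0$, and map $\mathbb A$ into itself preserving residues. Moreover:*

- *(i) both change a distance $t\in[r_{i+1},r_i]$ into a distance at most $C\Lambda_i^2t$;*
- *(ii) $\varphi(\mathbb A_{L_i})\subset\mathbb A_{L_{i+1}}$ and $\chi(\mathbb A_L)\subset\mathbb A_{L-\nu(L)}$;*
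- *(iii) the $m$-th iterate satisfies $|\{u\in[0,1]:\varphi^m(u)\notin\mathbb D_{L_i}\}|\le C\Lambda_i^{-m}$.*

Thus $\varphi$ turns typical real numbers into elements of $\mathbb D$, while $\chi$ lowers levels.

### 3.2. The model

**Choice of $\mathcal N$ and $m$.** If $\operatorname{ind}\omega>0$, take an integer $h\geq1$ with $\lambda(r)\ge(\log1/r)^{2/h}$ for small $r$. Set $\mathcal N=\{b^h,b^{2h},\dots\}$, so that $\Lambda_i\asymp i^{1/h}$, and fix $m\ge3h/\gamma$. Otherwise, take $h=1$, $m=2$, and a sufficiently sparse $\mathcal N$. In both cases $\Lambda_i^2\le C\lambda(b^{-i})$. Since $r_i\le b^{-i}$, the maps $\varphi,\chi$ have modulus $\omega$ for any choice of $L_0$. Put $\vartheta=1/(10mh)$.

**A reference translation.** Let $x\mapsto x+\bar\alpha$ be a minimal translation of $\mathbb T^d$, and let $e_j(x)=\sum_l(x^l-x^j)\in\mathbb T$. Superscripts denote coordinates of states. Each $e_j(\bar\alpha)$ is irrational, so we can choose $\kappa>0$ with $8dm\kappa<\vartheta/2$ and
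$$|e_j(k\bar\alpha)|>10d\kappa,\qquad 1\le j\le d,\quad1\le k\le m.\tag{3.1}$$
In particular, $|k\bar\alpha|>5\kappa$ for these $k$. The closed set
$$\mathcal C=\{x:|x^j-k\bar\alpha^j|\le4\kappa\text{ for some }j\text{ and }1\le k\le m\}$$
has measure less than $\vartheta/2$. By unique ergodicity, there is $T$ such that every orbit of the translation

- visits $\mathcal C$ at most $\vartheta T$ times among its first $T+m$ points;
- visits $\{|x|<\kappa/4\}$ among its first $T$ points.

Choose a negative power $\delta$ of $b$ with $(T+m)\delta\le\kappa/4$. Then choose $L_0$ with $(q+3)r_0\le\delta/(8T)$, and $\alpha\in\mathbb D_{L_0}^d$ with $|\alpha-\bar\alpha|\le r_0$.

**The deterministic part.** Let $\theta_j=\varphi$ on the $0$-cells that come within $2\kappa$ of $\{k\bar\alpha^j:1\le k\le m\}$, and $\theta_j=\chi$ on the other $0$-cells. Set $\Theta(x)^j=\theta_j(x^j)$.

Let $d^*\in\{1,\dots,q-1\}$ be the inverse of $d$ modulo $q$. Let $g$ be the $r_0$-periodic function equal to $\min\{d^*u,(q-d^*)(r_0-u)\}$ on $[0,r_0]$. Put $g_j=g$ on the $0$-cells that come within $4d\kappa$ of $e_j(m\bar\alpha)$, and $g_j=0$ elsewhere. Define
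$$\Pi(y)^j=y^j+g_j(e_j(y)),\qquad R(x)=\alpha+\Pi(\Theta(x)).$$
These maps are continuous, and
$$|R(x)-x-\bar\alpha|\le\delta/(8T).\tag{3.2}$$
Both slopes of $g$ equal $d^*$ modulo $q$, and its intercepts lie in $\mathbb D_{L_0}$. Together with (3.1), this gives the following facts.

- (P1) $\Pi$ preserves $\mathbb A_L^d$ for $L\ge L_0$. If all coordinates of $y\in\mathbb A^d$ have the same residue, then $e_j(y)\in\mathbb D$, and $\Pi$ keeps that residue.
- (P2) If $|y-k\bar\alpha|\le2\kappa$ with $1\le k<m$, then $\Pi(y)=y$.
- (P3) If $y\in\mathbb A^d$ and $|y-m\bar\alpha|\le2\kappa$, then every coordinate of $\Pi(y)$ has the residue of $d^*\sum_ly^l$.

**The RDS.** Take a smooth $w\colon\mathbb T^d\to[0,1]$ with $w=1$ for $|x|\le\kappa/2$ and $w=0$ for $|x|\ge\kappa$. Let $\mathsf N\colon\mathbb R^n\to(0,1)^n$ apply the normal distribution function to each coordinate. Define
$$S(x;\zeta)=R(x)+\delta F\big(v+w(x)(\mathsf N(\zeta)-v)\big).\tag{3.3}$$
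We call the second term the *kick*. It is Lipschitz and of class $C^s$, so $S$ has modulus $\omega$. Whatever the controls,
$$|x_k-x_0-k\bar\alpha|\le\kappa/4,\qquad k\le T+m.\tag{3.4}$$
The kick vanishes when $w(x)$ is below a fixed positive constant. Otherwise, for Gaussian $\zeta$, the argument of $F$ has a density bounded uniformly in $x$. Hence (ii) and (iii) of Lemma 3.1 hold for the law of the kick, uniformly in $x$.

### 3.3. Controllability

Condition 1 holds with $V=1$, and Condition 4 holds with $E_l=\mathbb R^n$. Take $p=0$. Part (i) of Condition 3$_s$ is clear from (3.3).

For part (ii), let $D'$ be a slightly smaller cube concentric with $D$, and put $\mathcal K=\mathsf N^{-1}(D')$. Suppose a continuous map $D'\to\mathbb R^d$ is $\frac18$-close to $F$ and omits a point $y$ with $|y|\le\frac18$. Then $F|_{\partial D'}$ is null-homotopic in $\mathbb R^d\setminus\{y\}$, which retracts onto $\partial Q$. This contradicts Lemma 3.1(i). Solid controllability follows in a chart around $R(0)$, with $\epsilon=\delta/8$. The same argument shows that $F$ maps the interior of $D$ onto a set containing the interior of $Q$.

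To prove exact controllability, note that $R$ is homotopic to the identity, hence onto. Given a target, choose an $R$-orbit $z_0,\dots,z_{k_0}$ ending there. When $|x_k|>\kappa/2$, use the zero kick. Otherwise, move $R(x_k)$ towards $z_{k+1}$ by $\delta/3$, or onto $z_{k+1}$ if it is closer than that.

By (3.2), applying $R$ increases $|x_k-z_k|$ by at most $\delta/(4T)$. By (3.4), a correction occurs at least once in every $T$ steps. So the distance drops by at least $\delta/12$ in every $T$ steps until it vanishes, and then it stays zero. Taking $k_0=T\lceil6/\delta\rceil$ proves exact controllability, and with it Condition 2. This establishes (a).

### 3.4. Two classes of trajectories

Let $X_0\subset\mathbb T^d$ consist of the points with all coordinates in $\mathbb D$. Let $X_1$ consist of the points whose coordinates lie in $\mathbb A$ and share one non-zero residue. By Lemma 3.2 and (P1), $R$ preserves both sets.

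Let $x_0\in X_\iota$, where $\iota\in\{0,1\}$, and let $\mathsf r$ be its residue. If $|x_0|\ge\kappa$, then $x_1=R(x_0)\in X_\iota$.

If $|x_0|<\kappa$, let $J$ be the set of coordinates in which the kick belongs to $\mathbb D$. Almost surely $J\ne\varnothing$. By (3.1) and (3.4), the next $m$ kicks vanish, and these steps apply $\varphi$ in every coordinate. Using (P2), we get
$$x_{k+1}=\varphi^k(x_1)+k\alpha\quad(0\le k<m),\qquad x_{m+1}=\alpha+\Pi\big(\varphi^m(x_1)+(m-1)\alpha\big).$$
For $j\in J$, the number $\varphi^m(x_1^j)$ has residue $\mathsf r$. We call the coordinates $j\notin J$ *spoiled* at the times $1,\dots,m$. For them, Lemmas 3.1(iii) and 3.2(iii) give
$$\mathbb P\{j\notin J,\ \varphi^m(x_1^j)\notin\mathbb D_{L_i}\}\le C\Lambda_i^{-m\gamma}.\tag{3.5}$$
In particular, $\varphi^m(x_1^j)\in\mathbb D$ almost surely. By (P3), all coordinates of $x_{m+1}$ then have residue $d^*(\#J)\mathsf r$. Since $1\le\#J<q$ and $q$ is prime, $x_{m+1}\in X_\iota$ almost surely.

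Call the time $0$ *regular*. After a regular time $k$, the next regular time is $k+1$ if $|x_k|\ge\kappa$, and $k+m+1$ otherwise. We have shown that the chain is almost surely in $X_\iota$ at all regular times.

Let $Z$ be the set of points having some coordinate in $\mathbb A\setminus\mathbb D$. Between regular times, the coordinates in $J$ keep their residue. A spoiled coordinate almost surely avoids $\mathbb A\setminus\mathbb D$, because $\varphi$ preserves residues and that coordinate ends in $\mathbb D$. Therefore
$$P_k(x,Z)=\iota\qquad\text{for all }x\in X_\iota,\ k\ge0.\tag{3.6}$$
This proves (b).

### 3.5. Recurrence within each class

Assume now that $\operatorname{ind}\omega>0$. The set $Z$ is neither open nor closed, so (3.6) does not pass to weak limits. We show instead that the chain spends a positive fraction of its time in a finite subset of $X_\iota$.

**Step 1. Levels created by the noise.** Start at $x\in X_\iota$, and let $\tau\in[T,T+m]$ be the first regular time not smaller than $T$. For each kick made at a regular time before $\tau$, consider the levels of its coordinates in $J$, and of the numbers $\varphi^m(x_1^j)$, $j\notin J$, in the notation of Section 3.4. Let $\xi$ be the largest of all these levels, or $0$ if there are none.

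There are at most $T$ such kicks. Lemma 3.1(iii), estimate (3.5), and $m\gamma\ge3h$ give $\mathbb P\{\xi>L_i\}\le Ci^{-3}$. Since $L_i=O(i\log i)$, it follows that $\mathbb E_x\xi^2\le C$, uniformly in $x$.

**Step 2. Negative drift.** Let $L=\operatorname{lev}x$ be large. On $\{\xi\le L/2\}$, we follow an upper bound for the levels of the unspoiled coordinates, starting from $L$. By Lemma 3.2(ii) and $\log L_i\sim\log i$:

- a step that uses $\chi$ in every coordinate lowers the bound by $(1/h+o(1))\log_bL$;
- any other step raises it by at most $(4m+2+o(1))\log_bL$.

Up to time $\tau$, the bound thus stays in $[L/2,2L]$. It is therefore unaffected by $\Pi$, by $\alpha$, by the kicks, and by the restored coordinates, all of which only introduce numbers of level at most $\max\{L_0,\xi\}$.

By (3.4) and the choice of $T$, at most $\vartheta T$ steps are of the second kind. Since $(4m+2)\vartheta\le1/(2h)<(1-\vartheta)/h$, we obtain $\operatorname{lev}x_\tau\le L-2$ on $\{\xi\le L/2\}$ for large $L$.

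In all cases $\operatorname{lev}x_\tau\le C(1+L+\xi)$. So the event $\{\xi>L/2\}$ contributes at most $C\,\mathbb E_x\xi^2/L$ to the expectation. Hence there is a finite set $Y=\{x\in X_\iota:\operatorname{lev}x\le L^*\}$ such that
$$\mathbb E_x\operatorname{lev}x_\tau\le\operatorname{lev}x-1+C\,\mathbb I_Y(x),\qquad x\in X_\iota.$$

**Step 3. Stationary measures.** Iterating this inequality $K$ times with the strong Markov property gives
$$C\sum_{k\le K(T+m)}P_k(x,Y)\ge K-\operatorname{lev}x.$$
Any weak limit point of the time averages of $P_k(x,\cdot)$ is stationary, and it gives positive mass to the closed set $Y$.

The sets $\mathcal Z_\iota=\{x:P_k(x,Z)=\iota\text{ for all }k\ge0\}$ are disjoint and absorbing, and $X_\iota\subset\mathcal Z_\iota$ by (3.6). The restriction of a finite invariant measure to an absorbing set is invariant. Normalizing the two restrictions yields mutually singular stationary measures. This proves (c) and completes the proof of Theorem 2.1. ∎

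## Appendix A. The noise map

We prove Lemma 3.1. The self-similar scheme is that of [5, 15]. Odd torsion classes supply the higher smoothness, and splines supply the arithmetic.

**Step 1. A homotopy class.** We use two classical results.

- Serre [12]: if $P$ is an odd prime and $j\ge3$, then $\pi_i(\mathbb S^j)$ has no $P$-torsion for $i<j+2P-3$, and has an element of order $P$ for $i=j+2P-3$.
- Hilton [8]: for a finite wedge of spheres $\mathbb S^{d-1}$, the kernel of $\pi_i(\bigvee\mathbb S^{d-1})\to\bigoplus\pi_i(\mathbb S^{d-1})$ is a direct sum of groups $\pi_i(\mathbb S^j)$ with $j\ge2d-3$.

Choose $P$ so that $n=d+2P-3\ge(2s+1)d$, and let $\mathfrak a\in\pi_{n-1}(\mathbb S^{d-1})$ have order $P$. If $\iota_i$ are the inclusions into a wedge, then $(\sum\iota_i)\circ\mathfrak a-\sum\iota_i\circ\mathfrak a$ lies in Hilton's kernel and is killed by $P$. By Serre's result, it vanishes. Thus composition with $\mathfrak a$ is additive on $\pi_{d-1}$ of any space.

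Put $N=b^{2s+1}$, which is even. The grid $N^{-1}\mathbb Z^d$ divides $Q$ into $N^d\le b^n$ cubes $A_i(Q)$, where the $A_i$ are homotheties of ratio $1/N$. Let $\Sigma$ be the union of their boundaries. Choose $N^d$ disjoint cubes $B_i(D)$ in the interior of $D$, where the $B_i$ are homotheties of ratio $b^{-2}$ with coefficients in $\mathbb D$. Let $\Omega$ be $D$ with their interiors removed.

The complex $\Sigma$ is $(d-2)$-connected, so $[\partial Q]=\sum[A_i\partial Q]$ in $\pi_{d-1}(\Sigma)$ by Hurewicz's theorem. If $H\colon\partial D\to\partial Q$ represents $\mathfrak a$, additivity gives $[H]=\sum[A_iH]$ in $\pi_{n-1}(\Sigma)$. This is exactly the condition for $H$ on $\partial D$ and $A_iHB_i^{-1}$ on $B_i\partial D$ to extend to a continuous map $\Omega\to\Sigma$.

**Step 2. Splines.** A *spline* will mean a $C^s$ function that is a polynomial with coefficients in $\mathbb D$ on each cube of some grid $\mathbb D_l^n$. There are spline partitions of unity $\{\pi_z\}$ of arbitrarily small mesh, indexed by grid points $z$. They are obtained from tensor products of the $C^s$ step
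$$\sum_{j=s+1}^{2s+1}\binom{2s+1}{j}t^j(1-t)^{2s+1-j},\qquad 0\le t\le1.$$

For a continuous $\Sigma$-valued map $f$ defined near a compact set, put $f^\sharp=\sum_z\pi_z\,[f(z)]$, where $[\cdot]$ is a nearest point of $N^{-1}\mathbb Z^d$. For a fine mesh, $f_j^\sharp(u)=f_j(u)$ whenever $f_j(u)\in N^{-1}\mathbb Z$. Hence the segment from $f(u)$ to $f^\sharp(u)$ lies in $\Sigma$, and it lies in $\partial Q$ if $f(u)$ does.

We may therefore take $H$ to be a $\partial Q$-valued spline on a neighborhood of $\partial D$, equal to a vertex of $Q$ near some point of $\partial D$. By Step 1 and homotopy extension, there is a continuous $\Sigma$-valued map $f$ near $\Omega$ that equals $H$ near $\partial D$ and $A_iHB_i^{-1}$ near $B_i\partial D$. Take a spline cutoff $0\le\pi\le1$, equal to $1$ near $\partial\Omega$ and supported where these formulas hold. Then $G=\pi f+(1-\pi)f^\sharp$ is a $\Sigma$-valued spline with the same behavior near $\partial\Omega$.

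**Step 3. Self-similarity.** Consider the maps $F\in C^s(D;Q)$ with $F=G$ on $\Omega$. They form a non-empty closed set. Replacing $F$ by $A_iFB_i^{-1}$ on each $B_i(D)$ preserves this set and contracts $C^s$ distances by the factor $b^{2s}/N=1/b$. Let $F$ be the fixed point. Property (i) holds, since some $A_i$ sends the chosen vertex to $0$.

Up to a null set, $D$ is covered by the sets $B_{i_1}\cdots B_{i_t}(\Omega)$, $t\ge0$. For fixed $t$, their total measure is at most $b^{-nt}$. On each of them,
$$F=N^{-t}\big(G\circ(B_{i_1}\cdots B_{i_t})^{-1}+z\big)\quad\text{for some }z\in\mathbb D_1^d.\tag{A.1}$$
Since $G$ takes values in $\Sigma$, property (ii) follows.

**Step 4. Marginals.** A non-constant polynomial $f$ on $D$ satisfies $|\{f\in Y\}|\le C|Y|^\gamma$ for some $\gamma\in(0,1]$. Indeed, choose $l$ with $\partial_lf\not\equiv0$. By induction on the degree, $|\{|\partial_lf|\le\varepsilon\}|\le C\varepsilon^{\gamma'}$. A change of variables along lines gives $|\{f\in Y,\ |\partial_lf|>\varepsilon\}|\le(\deg f)|Y|/\varepsilon$. It remains to optimize in $\varepsilon$.

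On each of finitely many cubes, $G_j$ is either such a polynomial or a constant in $\mathbb D$. By (A.1),
$$|\{F_j\in Y\setminus\mathbb D\}|\le C\sum_tb^{-nt}(N^t|Y|)^\gamma\le C|Y|^\gamma.$$
On the sets of generation $t$, the values of $F_j$ that lie in $\mathbb D$ have level at most $(2s+1)t+C$, almost everywhere. Since $n\ge2s+1$, summing over $t$ gives the other bound in (iii). ∎

## Appendix B. Two maps of the circle

We prove Lemma 3.2. An affine map with intercept in $\mathbb D$ and integer slope congruent to $1$ modulo $q$ preserves residues; we use this repeatedly.

**Step 1. The map $\chi$.** Put $z(u)=\max\{b(1-q)u,\,bu-1\}$ on $[0,1/q]$, and extend it by $z(u+1/q)=z(u)+1/q$. This map fixes $q^{-1}\mathbb Z$ and moves points by at most $1$. Its intercepts are integers. Its slopes are divisible by $b$, congruent to $1$ modulo $q$, and at most $b^2$ in absolute value.

Let $z_i(u)=r_iz(u/r_i)$ for $i\in\mathcal N$, and $z_i=\mathrm{id}$ otherwise. For $i\in\mathcal N$, the map $z_i$ fixes $\mathbb A_L$ pointwise if $L\le L_i$, and sends it into $\mathbb A_{L-1}$ if $L>L_i$.

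The maps $\chi_i=z_0\circ\dots\circ z_{i-1}$ are $\Lambda_i^2$-Lipschitz, and $|\chi_{i+1}-\chi_i|\le\Lambda_i^2r_i$. So they converge uniformly to a map $\chi$ with $|\chi-\chi_i|\le2\Lambda_i^2r_i$. Comparing $\chi$ with $\chi_{i+1}$ gives (i). On $\mathbb A_L$, exactly $\nu(L)$ factors can act, the finest first, and each lowers the bound on the level by one. This gives (ii) and the preservation of residues.

**Step 2. The map $\varphi$.** For $u\in[j/b,(j+1)/b]$, $0\le j\le q$, let $\rho(u)$ be the point of that interval closest to $bu-j$. Extend it by $\rho(u+1)=\rho(u)+1$. This staircase has slopes $0$ and $b$, and its breakpoints lie in $\mathbb D_2$. It fixes $q^{-1}\mathbb Z$ and has slope $b$ at the points of $q^{-1}\mathbb Z\setminus\mathbb Z$. Let $\rho_i$ be $\rho$ rescaled in both variables by $b^2r_{i+1}$ if $i\in\mathcal N$, and the identity otherwise. It maps each $i$-cell onto itself.

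A *tent* on an interval is the function that vanishes at both ends and has slopes $0,1,\dots,1,1-q$ on the $b$ successive equal subintervals. Let $\beta_i$ be a tent on each interval between consecutive points of $\mathbb D_{L_{i+1}-1}$ that meets $\mathbb A_{L_i}\setminus\mathbb D$, and zero elsewhere. The points of $\mathbb A_{L_i}\setminus\mathbb D$ sit at relative positions $j/q$, $0<j<q$, so $\beta_i$ has slope $1$ there. The tents occupy a fraction at most $b^2r_{i+1}/r_i\le(i+1)^{-2m-1}$ of each $i$-cell.

Starting from $\varphi_0=\mathrm{id}$, define on each $i$-cell
$$\varphi_{i+1}=\begin{cases}\varphi_i+\beta_i&\text{if $\varphi_i$ is constant on the cell},\\ \varphi_i\circ\rho_i&\text{otherwise.}\end{cases}$$
By induction, $\varphi_i$ is continuous, is affine on $i$-cells, and preserves $\mathbb D_{L_i}$. Its slopes lie in $\{0\}\cup(1+q\mathbb Z)$ and are at most $q\Lambda_i$ in absolute value. Moreover,
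$$|\varphi_{i+1}-\varphi_i|\le b^3\Lambda_ir_{i+1}.\tag{B.1}$$
So the uniform limit $\varphi$ exists, moves points by at most $2r_0$, and satisfies (i).

If $u\in\mathbb D_{L_i}$, then $\varphi(u)=\varphi_i(u)\in\mathbb D_{L_i}$. If $u\in\mathbb A_{L_i}\setminus\mathbb D$, then $\varphi_{i+1}'(u)\ne0$, and all later stages keep the value at $u$ and a non-zero slope there. Hence $\varphi(u)=\varphi_{i+1}(u)$ lies in $\mathbb A_{L_{i+1}}$ and has the residue of $u$. This proves (ii).

**Step 3. Avoiding the flat cells.** We work on $\mathbb T$. Call $u$ *alive at time $k$* for a piecewise affine map if the derivative exists and is non-zero at the first $k$ points of its orbit. Let $U_i$ be the set alive at time $m$ for $\varphi_i$. Call a measure *$i$-uniform* if its density is constant on $i$-cells.

Take an $i$-uniform measure. Restricting it to $\{\varphi_i'\ne0\}$ and pushing it forward by $\varphi_i$ gives an $i$-uniform measure. Doing the same with $\rho_i$ simply multiplies the measure by $\Lambda_i/\Lambda_{i+1}$. Hence, for both $\varphi_i$ and $\psi=\varphi_i\circ\rho_i$, the $k$-th image of Lebesgue measure on the set alive at time $k$ is $i$-uniform. Also, the set alive at time $m$ for $\psi$ has measure $(\Lambda_i/\Lambda_{i+1})^m|U_i|$.

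Outside the tents, $\varphi_{i+1}=\psi$. So a point of $U_{i+1}$ is either alive for $\psi$ at time $m$, or its $\psi$-orbit enters a tent while alive at some time $k<m$. Therefore
$$|U_{i+1}|\le(\Lambda_i/\Lambda_{i+1})^m|U_i|+m(i+1)^{-2m-1}.$$
Multiplying by $\Lambda_{i+1}^m\le(i+2)^m$ and summing gives $|U_i|\le C\Lambda_i^{-m}$.

**Step 4. Passage to the limit.** By (B.1), the first $m$ iterates of $\varphi_i$ and $\varphi_{i+1}$ differ by at most $t_i=C\Lambda_i^mr_{i+1}$. Taking $C\ge b$, the tents lie within $t_i$ of $\mathbb A_{L_i}$. Let $\mathcal E_i$ be the set of $u$ that, for some $k<m$, are alive at time $k$ for $\varphi_i$ and have $\varphi_i^k(u)$ within $2t_i$ of $\mathbb A_{L_i}$. By Step 3,
$$|\mathcal E_i|\le4mq\,t_i/r_i\le C(i+1)^{-m-1}.$$

Let $u\notin U_i\cup\mathcal E_i$, and let $k<m$ be the last time at which $u$ is alive. Then $\varphi_i^k(u)$ lies in an $i$-cell on which $\varphi_i$ is constant. The point $\varphi_{i+1}^k(u)$ lies in the interior of the same cell, outside the tents. Thus $u\notin U_{i+1}$ and $\varphi_{i+1}^m(u)=\varphi_i^m(u)\in\mathbb D_{L_i}$.

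By induction, $\varphi^m(u)\in\mathbb D_{L_i}$ outside $U_i\cup\bigcup_{i'\ge i}\mathcal E_{i'}$. This set has measure at most $C\Lambda_i^{-m}$, which proves (iii). ∎

## Appendix C. Dimensions at most three

We prove Proposition 2.3. In the proof of [10, Theorem 2.8], infinite differentiability is used only in Lemma 2.9, to find $\zeta\in\widetilde B$ at which $D_\zeta S(p;\zeta)$ is onto. It suffices to show that such a point exists when $s=1$ and $d\le3$. Suppose that it does not.

**Step 1. An extension problem.** For large $l$, we have $\mathsf P_l\mathcal K\subset\widetilde B$, and $S(p;\mathsf P_l\,\cdot)$ is $\epsilon/2$-close to $S(p;\cdot)$ on $\mathcal K$. Let $f$ be the restriction of $S(p;\cdot)$ to a compact polyhedron in $E_l\cap\widetilde B$ containing $\mathsf P_l\mathcal K$. By the area formula, $f$ maps simplices of dimension at most $d$ to null sets.

Identify an open subset of $\widehat B$ of diameter at most $\epsilon/2$ with $\mathbb R^d$, by a diffeomorphism. Triangulate so finely that each simplex whose image meets the closed unit ball is mapped into this chart. Let $X$ be the complex formed by these simplices and their faces. Let $A$ be the subcomplex of simplices whose images miss that ball.

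It is enough to extend $f|_A$ to a map $X\to\mathbb R^d\setminus\{y\}$ for some $|y|<1$. Indeed, gluing this extension to $f$ and composing with $\mathsf P_l$ then contradicts solid controllability.

If $d\le2$, choose $y$ outside the image of the skeleton $X^{(d)}$. The map $f|_{A\cup X^{(d)}}$ extends, because $\pi_i(\mathbb R^d\setminus\{y\})=0$ for $i\ge d$.

**Step 2. Dimension three.** Choose a short segment $\Gamma$ in the open unit ball that misses $f(X^{(2)})$. Choose its endpoints outside the images of the $3$-skeleta of all iterated barycentric subdivisions of $X$. In suitable affine coordinates, $f=(f_1,f_2)\in\mathbb C\times\mathbb R$ and $\Gamma=\{0\}\times[-1,1]$.

Take such a subdivision $X'$ in which the images of simplices have diameter less than $1$. Perturb $f$ slightly, keeping it fixed on $A$, so that the edges of $X'$ miss $\Gamma$. The diameter bound persists, $X^{(2)}$ still misses $\Gamma$, and the $3$-skeleton of $X'$ still misses $\partial\Gamma$.

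Assign to each oriented triangle of $X'$ the intersection number of its image with $\Gamma$. This integer cochain is a cocycle, since the tetrahedra miss $\partial\Gamma$. It vanishes on $A\cup X^{(2)}$. As $H^2(X,A\cup X^{(2)};\mathbb Z)=0$, it is a coboundary relative to $A$.

Let $Y$ be the union of the closed simplices of $X'$ on which $f_2$ has a zero. On $Y$ we have $|f_2|<1$. So the cocycle there records the winding numbers of $f_1$ along the boundaries of triangles. Its class is the only obstruction to extending $f_1|_{A\cap Y}$ to a map $Y\to\mathbb C\setminus\{0\}$, because $\mathbb C\setminus\{0\}$ is a $K(\mathbb Z,1)$. Thus the extension exists.

Extend it further to $g_1\colon X\to\mathbb C$ with $g_1=f_1$ on $A$. Then $(g_1,f_2)$ extends $f|_A$ and omits the midpoint of $\Gamma$, as required. ∎
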